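# A Short Proof of the Ovcharova–Gwinner Theorem on Moreau-Yosida Approximation of Clarke Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n,f$ be $C^{1,1}$ functions on a reflexive Banach space with a smooth Kadec norm. Suppose that the functions $\langle f_n'(\cdot),h\rangle$ have a common quadratic minorant and converge to $\langle f'(\cdot),h\rangle$ in the sense of Mosco. Ovcharova and Gwinner proved that an iterated weak\* upper limit of the Clarke subdifferentials of their Moreau-Yosida regularizations is contained in $\partial\langle f'(x),h\rangle$. We give a short proof which uses only difference quotients and approximate minimizers.

As complements, we show that under the same assumptions the inclusion is an equality, and that it can fail if the norm is not smooth.

---

For convex functions, Attouch's theorem [1] turns Mosco convergence into convergence of subdifferentials. Without convexity this fails in general. One remedy is to restrict the class of functions, as do Levy, Poliquin and Thibault [10], Thibault and Zakaryan [14] and Zolezzi [16]. Another is to regularize before differentiating. This is the approach of Ovcharova and Gwinner, whose main result ([12], Theorem 3.1) is the subject of this note.

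The proof in [12], the only one known to us, treats the limits $n\to\infty$ and $\lambda\to0^+$ separately. Each time it descends from Clarke subgradients to Fréchet subgradients on a dense set and then returns. This requires the density and representation theorems of Borwein and Strojwas [2], results of Correa, Jofré and Thibault [5] on exact minimizers, a lemma of Zolezzi [16] on upper limits of convex hulls, and an extension of a reconstruction theorem of Georgiev and Zlateva [8].

We use none of these results. We bound the difference quotients of the regularizations directly by the Clarke derivative of the limit function at a nearby point. This places all the relevant subgradients in a closed half-space, and no upper limit or closed convex hull can leave that half-space.

Both ingredients have precedents. The compactness argument of Section 2 is classical for convex functions [1] and appears for exact minimizers in [12], Lemma 3.2(a). We run it for approximate minimizers, whose existence is automatic. In Section 3 we estimate an infimum by freezing a near-minimizer, the device familiar from Danskin's theorem [7]. For the subdifferentiation of the regularization of a single function, see [13], Example 10.32, and [9], [11]. A recent convergence result for the convex case is [15].

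The proof is complete at the end of Section 3. Section 4 contains the two complements. The other theorems of [12] are not discussed.

## 1. Notation and standing assumptions

Throughout, $X$ is a real reflexive Banach space and $q(w):=\frac12\|w\|^2$. We assume that the norm is

- *Kadec*: if $w_k\to w$ weakly and $\|w_k\|\to\|w\|$, then $w_k\to w$ strongly;
- *smooth*: $q$ is Gateaux differentiable. Its derivative is the duality map $H$.

Both properties hold in [12], where it is assumed from Section 2 onwards that the norm is Kadec and that $X$ and $X^*$ are locally uniformly convex. Indeed, strict convexity of $X^*$ already makes the norm smooth.

As in [12], $g_n\overset{\rm epi}{\to}g$ denotes convergence in the sense of Mosco:

- (M1) $\liminf g_n(y_n)\ge g(y)$ whenever $y_n\to y$ weakly;
- (M2) for each $w\in X$ there are $w_n\to w$ with $\limsup g_n(w_n)\le g(w)$.

Both conditions pass to subsequences. For (M1), fill the missing terms with $y$.

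For a locally Lipschitz $g:X\to\mathbb R$, Clarke's derivative and subdifferential are
$$
g^0(x;v):=\limsup_{y\to x,\ t\downarrow0}\frac{g(y+tv)-g(y)}{t},\qquad
\partial g(x):=\{\xi\in X^*:\langle\xi,v\rangle\le g^0(x;v)\ \ \forall v\in X\}.
$$
It is immediate from the definition that $g^0(\cdot\,;v)$ is upper semicontinuous. A function is $C^{1,1}$ if its Gateaux derivative exists and is locally Lipschitz.

For sets $A_n(u)\subset X^*$, we write $\omega^*\text{-}\limsup_{u\to z,\,n\to\infty}A_n(u)$ for the set of weak\* limits of sequences $\xi_k\in A_{n_k}(u_k)$ with $u_k\to z$ and $n_k\uparrow\infty$. Upper limits as $z\to x$, $\lambda\to0^+$ are defined in the same way. The weak\* closed convex hull is denoted by $\overline{co}^*$.

## 2. Approximate minimizers in the Moreau-Yosida regularization

Consider functions $g,g_n:X\to\mathbb R$ and a constant $r>0$ such that
$$
g\text{ is locally Lipschitz},\qquad g_n\ge-r(1+\|\cdot\|^2)\ \text{ for all }n,\qquad g_n\overset{\rm epi}{\to}g. \tag{G}
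$$
We always take $0<\lambda\le\frac1{8r}$. The Moreau-Yosida regularization of $g_n$ is
$$
(g_n)_\lambda(u):=\inf_{y\in X}\Big\{g_n(y)+\frac1\lambda q(u-y)\Big\}.
$$
Since $\|y\|^2\le2\|u\|^2+2\|u-y\|^2$, we have
$$
g_n(y)+\frac1\lambda q(u-y)\ \ge\ \frac1{4\lambda}\|u-y\|^2-r(1+2\|u\|^2). \tag{1}
$$
Thus $(g_n)_\lambda$ is finite. Comparison with $y=0$ shows that, for $u$ in a bounded set, the infimum may be restricted to a fixed bounded set of points $y$. Hence $(g_n)_\lambda$ is Lipschitz on bounded sets. Put
$$
\rho(z,\lambda):=\big[4\lambda\big(|g(z)|+r+2r\|z\|^2\big)\big]^{1/2},
$$
and note that $\rho(z,\lambda)\to0$ as $z\to x$, $\lambda\to0^+$, for every $x\in X$.

**Lemma 2.1.** *Assume* (G) *and fix $\lambda$. Let $n_k\uparrow\infty$, $u_k\to z$, $\varepsilon_k\to0$, and let $y_k$ satisfy*
$$
g_{n_k}(y_k)+\frac1\lambda q(u_k-y_k)\le(g_{n_k})_\lambda(u_k)+\varepsilon_k. \tag{2}
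$$
*Then a subsequence of $(y_k)$ converges strongly to a minimizer $p$ of $g+\frac1\lambda q(z-\cdot)$, and $\|p-z\|\le\rho(z,\lambda)$.*

**Proof.** Given $w\in X$, take $w_n$ from (M2) and insert $w_{n_k}$ in the infimum on the right of (2). This gives
$$
\limsup_k\Big[g_{n_k}(y_k)+\frac1\lambda q(u_k-y_k)\Big]\le g(w)+\frac1\lambda q(z-w). \tag{3}
$$
For $w=z$, (1) and (3) yield $\limsup\|u_k-y_k\|\le\rho(z,\lambda)$. By reflexivity we may pass to a subsequence with $y_k\to p$ weakly, and then $\|p-z\|\le\rho(z,\lambda)$. By (M1) and (3),
$$
g(p)+\frac1\lambda\limsup_k q(u_k-y_k)\le g(w)+\frac1\lambda q(z-w)\qquad\forall w\in X. \tag{4}
$$
The choice $w=p$ gives $\limsup\|u_k-y_k\|\le\|z-p\|$. Since $u_k-y_k\to z-p$ weakly, the norms converge, and the Kadec property gives $y_k\to p$ strongly. Now (4) says that $p$ is a minimizer. $\square$

## 3. An approach by difference quotients

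**Theorem 3.1** (Ovcharova and Gwinner [12]). *Let $X$ be a reflexive Banach space with a smooth Kadec norm, and let $f,f_n:X\to\mathbb R$ satisfy:*

- (A1) *$f$ and all $f_n$ are $C^{1,1}$;*
- (A2) *for each $h\in X$ there is $r>0$ with $\langle f_n'(x),h\rangle\ge-r(1+\|x\|^2)$ for all $n$ and $x$;*
- (A3) *$\langle f_n'(\cdot),h\rangle\overset{\rm epi}{\to}\langle f'(\cdot),h\rangle$ for each $h\in X$.*

*Then, for all $h,x\in X$,*
$$
\overline{co}^*\,\omega^*\text{-}\limsup_{\substack{z\to x\\ \lambda\to0^+}}\Big[\overline{co}^*\Big\{\omega^*\text{-}\limsup_{\substack{u\to z\\ n\to\infty}}\partial\langle f_n'(u),h\rangle_\lambda\Big\}\Big]\subseteq\partial\langle f'(x),h\rangle. \tag{5}
$$

For fixed $h$, the functions $g_n:=\langle f_n'(\cdot),h\rangle$ and $g:=\langle f'(\cdot),h\rangle$ satisfy (G), and $\partial\langle f_n'(u),h\rangle_\lambda$ means $\partial(g_n)_\lambda(u)$. The theorem rests on the following estimate.

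**Lemma 3.2.** *Assume* (G) *and fix $\lambda$. For all $z,v\in X$ there is a point $p$ with $\|p-z\|\le\rho(z,\lambda)$ such that*
$$
D_\lambda(z;v):=\limsup_{n\to\infty,\ u\to z,\ t\downarrow0}\frac{(g_n)_\lambda(u+tv)-(g_n)_\lambda(u)}{t}\ \le\ g^0(p;v).
$$

**Proof.** Take $n_k\uparrow\infty$, $u_k\to z$ and $t_k\downarrow0$ realizing the upper limit. Choose $y_k$ satisfying (2) with $\varepsilon_k=t_k^2$. After passing to a subsequence, $y_k\to p$ as in Lemma 2.1. Put $b_k:=u_k-y_k$ and $b:=z-p$, so that $b_k\to b$.

Insert $y_k$ in the infimum defining $(g_{n_k})_\lambda(u_k+t_kv)$ and use (2). The terms $g_{n_k}(y_k)$ cancel. For any fixed $s>0$ and all $k$ with $t_k<s$, we obtain
$$
\frac{(g_{n_k})_\lambda(u_k+t_kv)-(g_{n_k})_\lambda(u_k)}{t_k}
\le\frac{q(b_k+t_kv)-q(b_k)}{\lambda t_k}+t_k
\le\frac{q(b_k+sv)-q(b_k)}{\lambda s}+t_k,
$$
where the second inequality is the convexity of $q$. Letting $k\to\infty$ and then $s\downarrow0$ gives $D_\lambda(z;v)\le\frac1\lambda\langle H(b),v\rangle$.

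On the other hand, comparing the minimizer $p$ with $p+sv$ gives
$$
\frac{q(b)-q(b-sv)}{\lambda s}\le\frac{g(p+sv)-g(p)}{s}.
$$
Letting $s\downarrow0$, we get $\frac1\lambda\langle H(b),v\rangle\le g^0(p;v)$. $\square$

**Proof of Theorem 3.1.** Fix $h,x,v\in X$ and $\alpha>g^0(x;v)$, and consider the weak\* closed convex set
$$
\Pi:=\{\xi\in X^*:\langle\xi,v\rangle\le\alpha\}.
$$
We have $g^0(p;v)<\alpha$ for all $p$ near $x$, and $\rho(z,\lambda)\to0$ as $(z,\lambda)\to(x,0^+)$. Hence Lemma 3.2 gives $D_\lambda(z;v)<\alpha$ for all $(z,\lambda)$ sufficiently near $(x,0)$.

Fix such a pair. The quotients defining $D_\lambda(z;v)$ are less than $\alpha$ for all large $n$, all $u$ in an open ball about $z$, and all small $t$. For these $n$ and $u$ it follows that $((g_n)_\lambda)^0(u;v)\le\alpha$, and so $\partial(g_n)_\lambda(u)\subset\Pi$.

Since $\Pi$ is weak\* closed and convex, it contains the set in square brackets in (5) for every such pair. For the same reason it contains the whole left-hand side of (5). As $v$ and $\alpha>g^0(x;v)$ were arbitrary, the left-hand side lies in $\partial g(x)$. $\square$

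**Remark.** Only (G) was used, so the argument applies to any such $g_n,g$, and (A2), (A3) are needed only for the given $h$. The proof is also unchanged if the upper limits are defined by nets instead of sequences.

## 4. Sharpness of the inclusion

Gradients of approximating functions are known to recover the subdifferential of the limit in many settings; see [3], Lemma 3.4, and [6], [8]. In our setting the usual mean value argument shows that (5) is an equality, without any convexity. We use Lebourg's theorem ([4], Theorem 2.3.7): if $\varphi$ is Lipschitz on an open set containing $[a,b]$, then $\varphi(b)-\varphi(a)=\langle\xi,b-a\rangle$ for some $u\in[a,b]$ and $\xi\in\partial\varphi(u)$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, equality holds in* (5).

**Proof.** With $g_n,g$ as in Section 3, put
$$
S_\lambda(z):=\omega^*\text{-}\limsup_{u\to z,\ n\to\infty}\partial(g_n)_\lambda(u),\qquad
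S:=\omega^*\text{-}\limsup_{z\to x,\ \lambda\to0^+}S_\lambda(z).
$$
The left-hand side of (5) contains $\overline{co}^*S$. By the separation theorem, it suffices to find, for each $v\in X$, some $\zeta\in S$ with $\langle\zeta,v\rangle\ge g^0(x;v)$.

Let $g$ be $L$-Lipschitz on an open ball $U$ about $x$. We consider only pairs $(z,\lambda)$ so near $(x,0)$ that $U$ contains the closed ball of radius $\rho(z,\lambda)$ about $z$. Two facts hold for such pairs.

(a) *We have $g(z)-\frac12\lambda L^2\le\liminf_n(g_n)_\lambda(z)\le\limsup_n(g_n)_\lambda(z)\le g(z)$.*

The last inequality follows from (M2). For the first, apply Lemma 2.1 with $u_k=z$ along a subsequence realizing the lower limit. By (2) and (M1), this limit is at least
$$
g(p)+\frac1\lambda q(z-p)\ge g(z)-L\|z-p\|+\frac1{2\lambda}\|z-p\|^2\ge g(z)-\tfrac12\lambda L^2.
$$

(b) *If $\xi_k\in\partial(g_{n_k})_\lambda(u_k)$ with $n_k\uparrow\infty$ and $u_k\to z$, then a subsequence of $(\xi_k)$ converges weak\* to an element of $S_\lambda(z)$ of norm at most $L$.*

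Indeed, Lemma 3.2 gives $\limsup\langle\xi_k,w\rangle\le D_\lambda(z;w)\le L\|w\|$ for every $w\in X$. So $(\xi_k)$ is bounded by the uniform boundedness principle, and reflexivity gives the claim.

Now choose $a_j\to x$ and $t_j\downarrow0$ with
$$
Q_j:=\frac{g(a_j+t_jv)-g(a_j)}{t_j}\to g^0(x;v).
$$
Put $\lambda_j:=t_j^2$ and $I_j:=[a_j,a_j+t_jv]$, and fix a large $j$. Lebourg's theorem gives $u_n\in I_j$ and $\xi_n\in\partial(g_n)_{\lambda_j}(u_n)$ with
$$
t_j\langle\xi_n,v\rangle=(g_n)_{\lambda_j}(a_j+t_jv)-(g_n)_{\lambda_j}(a_j).
$$
By (a), $\liminf_n\langle\xi_n,v\rangle\ge Q_j-\frac12t_jL^2$. Since $I_j$ is compact, (b) provides $z_j\in I_j$ and $\zeta_j\in S_{\lambda_j}(z_j)$ with
$$
\|\zeta_j\|\le L,\qquad\langle\zeta_j,v\rangle\ge Q_j-\tfrac12t_jL^2.
$$
A subsequence of $(\zeta_j)$ converges weak\* to the required $\zeta\in S$. $\square$

Smoothness of the norm enters [12] through the standing assumption recalled in Section 1 and is not repeated in the statement of the theorem there. It cannot be omitted.

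**Example 4.2.** Equip $\mathbb R^2$ with the Kadec norm $\|x\|=|x_1|+|x_2|$, and let
$$
f(x)=x_1x_2,\qquad f_n(x)=x_1x_2-n^{-2}\cos(nx_2).
$$
These functions are $C^\infty$, $f'$ is linear, and $f_n'\to f'$ uniformly. Hence (A1)–(A3) hold.

For $h=(0,1)$ we have $g(x)=x_1$ and $g_n(x)=x_1+n^{-1}\sin(nx_2)$. Since $g_n$ is $1$-Lipschitz,
$$
g_n(y)+\frac1{2\lambda}\|u-y\|^2\ge g_n(u)-\frac\lambda2,
$$
with equality at $y=u-(\lambda,0)$. Thus $(g_n)_\lambda=g_n-\lambda/2$ and $\partial(g_n)_\lambda(u)=\{(1,\cos(nu_2))\}$. The left-hand side of (5) is therefore $\{1\}\times[-1,1]$, whereas $\partial g(x)=\{(1,0)\}$.
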